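# Entailment in Separation Logic with Linearly Compositional Predicates and Set Data Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Chen and Wu combined linearly compositional inductive predicates with difference-bound set constraints, and left the entailment problem open. We show that quantifier-free entailment in their logic, with one set equation per parameter and minima or maxima in the data fields, is PSPACE-complete. We then allow set parameters to be compared with each other, and add integer parameters and unsorted lists with their sets of values. For predicates with a common pointer structure, entailment remains decidable under three syntactic conditions. The key step is to complement the transitive closure of the data constraints. Some condition is necessary: with interacting set parameters alone, entailment is undecidable although satisfiability is decidable.

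## 1 Introduction

Separation logic [24] with inductive definitions (SLID) describes dynamic data structures by recursive predicates. A verifier based on it reduces the correctness of an annotated program to entailments between formulae. For functional correctness, these formulae must speak about the order of the stored values, their number, and the set they form.

Gao, Chen and Wu [12] proposed a logic for this purpose. Its list predicates carry finite sets of integers, and each unfolding imposes difference-bound constraints on their minima and maxima. They gave a nonelementary procedure for satisfiability and left entailment open. Their logic has two notable limitations. An atomic constraint in a rule may mention only one set parameter. Moreover, a set may only lose or gain its extrema, so the contents of an unsorted list, such as the input of a sorting routine, cannot be described.

Entailment raises a difficulty that satisfiability does not. The constraint $S=S'\cup\{\min S\}$ may or may not remove the minimum, and the choice need not be visible in the heap. A predicate can therefore have exponentially many unfoldings over one list, and a counterexample must refute all of them. Unfoldings involve counting, and automata with counting constraints are not closed under complement [16].

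*Main contributions.* We consider quantifier-free entailments between predicates with a common pointer structure, in the syntax of Section 3.

Our *first* contribution is a complementation theorem. Under two conditions on a predicate, its failure on a list has a certificate made of boundedly many integers and sets, which can be checked by monadic second-order logic and cardinality constraints.

The *second* is a decision procedure for *admissible* entailments, which satisfy these two conditions and one on the antecedent. It covers interacting sets, integer parameters with difference-bound updates, and unsorted lists with their contents. For the predicates of [12], with one set equation per parameter and extrema in the data fields, every entailment is admissible and the problem is PSPACE-complete.

*Third*, we show that dropping the first or the third admissibility condition gives undecidability. For predicates with set parameters only, this isolates the obstacle: a set consumed from both ends interacts with a set built up at both ends.

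*Related work.* Without data, entailment is decidable for list segments [3] and for a large class of predicates of bounded treewidth [15]. The latter result extends to constraints on sets of locations [7], but fails once an order or a successor is added [10]. The closest work besides [12] is that of Gu, Chen and Wu [13], who decide entailment for linearly compositional predicates with integer data and no sets. Other decidable fragments with ordered data appear in [4, 18]. The logic of [23] has sets and order, but no arithmetic between adjacent values. The method of [11] handles collections but is incomplete. Our treatment of pointers is the usual contraction of long segments, as in [3, 13].

Transitive closures of difference-bound relations over integers are Presburger-definable [8, 5], and this underlies the array logic of [14]. These results do not record the set of visited values. Recognising paths of a constraint graph by automata goes back to [5]. We apply that idea after a change of variables which is known, for timed event graphs, as the passage from daters to counters [1]. We also use a lattice argument of Baker–Pixley type [2].

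We rely on no theorem of [12]. Its closure formula for several parameters (Appendix C.4 there) synchronises them only through their extrema. For two sets that lose their minimum in every step, it accepts a passage from $(\{0,1,2\},\{0,2\})$ to $(\{2\},\{2\})$, which is impossible. This is why our formulae include cardinalities.

## 2 Logics for sets

Data sets are finite subsets of $\mathbb Z$. We write $[a,b]$ for an integer interval and $[n]$ for $[1,n]$. Constants are written in binary. The data logic $\mathcal{PS}$ of [12] consists of Boolean combinations of comparisons between set terms and linear constraints on integer variables and extrema of set terms. Set terms are built from variables, $\emptyset$ and singletons by $\cup,\cap,\setminus$. An atom that mentions an extremum of the empty set is false. WMSO is weak monadic second-order logic over $(\mathbb Z,<,0)$.

**Definition 1 (Counting formulae).** A *counting formula* is an existentially quantified Boolean combination of WMSO formulae and of Presburger formulae in integer variables and cardinalities $|X|$.

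Counting formulae are closed under $\wedge$, $\vee$ and $\exists$. Every $\mathcal{PS}$ formula becomes one when its extrema are given names.

**Definition 2 (Systems and tables).** A *system* $D$ over a finite set of *columns* is a finite set of constraints
$$x(t)+c\le y(t+\delta),\qquad c\in\mathbb Z,\quad \delta\in\{-1,0,1\}.$$
A *table* of $D$ with $n\ge1$ rows assigns integers to the *entries* $x(t)$, $t\in[n]$, so that each constraint holds whenever it is applicable, that is, whenever $t,t+\delta\in[n]$.

A column $x$ is *ascending* if $D$ contains $x(t)\le x(t+1)$, and *descending* if $D$ contains $x(t)\le x(t-1)$. In either case it is *monotone*. It is *sortable* if all constraints on it have $\delta=0$ and the columns it is compared with are all ascending or all descending. Monotone and sortable columns are *tame*.

We write $x[s,t]$ for the *range* $\{x(s),\dots,x(t)\}$. A *bound* is a condition $x(t)\ge v$ or $x(t)\le v$ on a single entry.

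*Remark 1.* A constraint between an ascending and a descending column holds everywhere iff it holds at the least and the greatest applicable $t$. Indeed, the difference of its two sides is monotone in $t$.

For a conjunction $R$ of difference constraints over $\vec x,\vec x'$, the relation $(\vec a,\vec b)\in R^m$ is effectively Presburger-definable in $m,\vec a,\vec b$ [8, 5]. Applying this between consecutive prescribed rows gives the following.

**Fact 1.** *For a system $D$ and columns $x_1,\dots,x_r$, the relation "$D$ has a table with $n$ rows and $x_i(t_i)=a_i$ for all $i$" is effectively Presburger-definable in $n,\vec t,\vec a$.*

**Definition 3 (Table formulae).** A *table formula* has finitely many table variables. Each is declared with a system and a variable for its number of rows. The formula is a counting formula whose Boolean combination may also contain atoms $x(t)=a$ for any column $x$, and $x[s,t]=X$ for tame $x$.

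## 3 Linearly compositional SLID with set and integer data

A predicate is defined by two rules:
$$\begin{aligned}
P(E,\vec\alpha;F,\vec\beta;\vec\xi)&::=E=F\wedge\vec\alpha=\vec\beta\wedge\mathtt{emp},\\
P(E,\vec\alpha;F,\vec\beta;\vec\xi)&::=\exists\vec X,\vec S',\vec x',\vec z.\ \varphi\wedge E\mapsto(\rho)*P(Y,\vec\gamma;F,\vec\beta;\vec\xi).
\end{aligned}$$

The pointer part is as in [12]. The variables $F,\vec\beta$ do not occur in $\varphi$ or $\rho$, and $\vec\xi,\vec X$ consist of locations. Each location variable of $\vec\alpha,\vec\xi,\vec X$ fills exactly one field of $\rho$, and $E$ fills at most one. We have $Y\in\vec X$, and $Y$ and the locations in $\vec\gamma$ are distinct members of $\{E\}\cup\vec X$. Erasing all data from the rules leaves the *skeleton* of $P$.

The data parameters in $\vec\alpha$ are sets $S$ and integers $x$. The corresponding components of $\vec\gamma$ are $S'$ and $x'$. The variables $\vec z$ are *local* integers. A *term* is a constant, an integer variable, or an extremum of a set variable. The data fields of $\rho$ hold distinct terms, which we call *stored*.

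The formula $\varphi$ is a conjunction of *arithmetic atoms* $u_1+c\le u_2$ between arbitrary terms, and of one equation for each set parameter. The equation has one of three forms:

- *shrinking*: $S=S'\cup T$ with $T\subseteq\{\min S,\max S\}$;
- *growing*: $S'=S\cup T$ with $T\subseteq\{\min S',\max S'\}$;
- *collecting*: $S=S'\cup\{z\}$, where the *collected* variable $z$ is local and no extremum of $S$ or $S'$ occurs in the rule.

A predicate is *basic* if all its data variables are sets, all its terms are extrema, and each arithmetic atom concerns a single pair $S,S'$. These are the predicates of [12], with one equation per parameter as in Section 5 there, and with extrema in the data fields as in all the examples there. (An extremum $u$ of the smaller set inside $T$ can be replaced by the atom $u\le u$.)

**Example 1.** The following singly linked predicates have one data field.

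| Lists described | $\varphi$ | Stored |
|---|---|---|
| arbitrary, with contents | $S=S'\cup\{z\}$ | $z$ |
| below a pivot | $S=S'\cup\{z\}\wedge z\le x\wedge x'=x$ | $z$ |
| sorted | $S=S'\cup\{\min S\}$ | $\min S$ |
| sorted, following a set $U$ | $S=S'\cup\{\min S\}\wedge U=U'\cup\{\min U\}\wedge\min U\le\min S\le\min U+5$ | $\min S$ |

Only the third is basic. ∎

A *formula* has the form $\Pi\wedge\Delta\wedge\Sigma$. Here $\Pi$ is a conjunction of equalities and disequalities of locations, $\Delta\in\mathcal{PS}$, and $\Sigma$ is a separating conjunction of points-to and predicate atoms. We use the classical precise semantics over an infinite set of locations. An *entailment* has the form $\phi\models\psi_1\vee\dots\vee\psi_m$. Its predicates are part of the input. They must all have the same skeleton, and all its atoms must have the same fields.

*The system of a predicate.* We record an unfolding as a table with one row per heap cell. The columns of the system $D_P$ are the terms occurring in the rule, including $x$ and $x'$ for every integer parameter. If an extremum of $S$ or $S'$ occurs, both extrema of the larger of these two sets are columns as well. The constraints are as follows.

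- The arithmetic atoms, and $\min\le\max$ for each such larger set, hold in every row.
- $u'(t)=u(t+1)$ whenever a term $u$ and its primed copy are both columns.
- The minima of a shrinking parameter ascend and its maxima descend. For a growing parameter it is the other way round.
- Constants both ascend and descend. So do the minima (maxima) of a parameter whose $T$ contains no minimum (maximum).
- $x$ and $x'$ ascend if $\varphi$ contains $x+c\le x'$ with $c\ge0$. They descend if it contains $x'+c\le x$ with $c\ge0$.

The *support* of an extremum is the source value of its parameter if that parameter is shrinking, and the destination value if it is growing. A *run* is the table of an unfolding of length $n\ge1$ between given source and destination values.

**Lemma 1.** *The runs are the tables of $D_P$ that satisfy the following conditions, where $A$ and $B$ denote the source and destination values of a set parameter.*

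- **(R1)** *The range of each extremum $x$ consists of the elements of its support between $x(1)$ and $x(n)$, inclusive.*
- **(R2)** *Constants have their values. For an integer parameter, $x(1)$ and $x'(n)$ are its source and destination values. For a shrinking parameter with columns $l=\min S$ and $u=\max S$,*
$$l(1)=\min A,\qquad u(1)=\max A,\qquad A\cap[l(n),u(n)]=B\cup T(n),$$
*where $T(n)$ is $T$ evaluated in row $n$, and the primed extrema in row $n$ are those of $B$. If the parameter has no columns, then $A=B$. Growing parameters are symmetric, with the rows reversed.*
- **(R3)** *For a collecting parameter, $A=B\cup z[1,n]$.*

*Proof.* A shrinking set loses at most its extrema in each step, so its value in row $t$ is $A\cap[l(t),u(t)]$. Necessity follows. Conversely, define $S_t$ by this expression for $t\le n$, and put $S_{n+1}=B$. By (R1), $l$ and $u$ stay in $A$ and skip no element of it. They move only if they belong to $T$. Hence $S_t=S_{t+1}\cup T(t)$ for $t<n$, and (R2) gives the last step. For a collecting parameter take $S_t=B\cup z[t,n]$. ∎

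A column is *visible* if it is stored or is a constant. The columns $x,x'$ of an integer parameter are also visible if one of them is stored, or if $\varphi$ contains $x'=x+c$. All other columns are *hidden*. Join two hidden columns if they share a constraint or are extrema of the same parameter. The connected components are the *blocks* of $P$.

A set parameter is *floating* if its $T$ contains both extrema, neither of them is stored, and no extremum of the smaller set occurs in the rule. Such a set can vanish, or appear, at a position that the arguments do not determine.

**Definition 4.** An entailment is *admissible* if it satisfies three conditions.

- **(A1)** In the predicates of the antecedent, every collected variable is tame. So is every term stored in a field in which a predicate of the consequent stores a collected variable.
- **(A2)** In the predicates of the consequent, collected variables are stored, and no block contains both an integer variable and an extremum.
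- **(A3)** In the predicates of the consequent, no block contains extrema of both a shrinking floating parameter and a growing floating parameter.

All entailments over basic predicates are admissible, as are all those over Example 1. In the absence of integer variables in the rules, only (A3) is a restriction.

**Theorem 1.** *Validity of admissible entailments is decidable, and is Ackermann-complete.*

**Theorem 2.** *Validity of entailments over basic predicates is PSPACE-complete. The lower bound holds for one fixed predicate.*

**Theorem 3.** *Validity is undecidable (a) if (A3) is dropped, even for predicates without integer variables and data fields, and (b) if (A1) is dropped.*

Satisfiability is decidable for the predicates in (a), by Theorem 1 with a false consequent. Sections 4–6 prove decidability, and Section 7 proves Theorem 3. The remaining complexity bounds are in Appendix A.

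## 4 Deciding entailment

The procedure rests on two propositions, proved in Sections 5 and 6. For a list of $n\ge1$ cells, let $d(t)$ be the value of the data field $d$ in its $t$-th cell.

**Proposition 1.** *Let $P$ satisfy (A2) and (A3). One can construct a formula $\mathsf{Fail}_P$ that holds iff no run with $n$ rows between the given data arguments stores the data of the list. It is a counting formula with additional atoms $d(t)=a$ and, for fields storing collected variables, $d[1,n]=X$.*

**Proposition 2.** *Satisfiability of table formulae is decidable in Ackermannian time.*

*Proof of the upper bound in Theorem 1.* Matching a cell against the pointer fields of $\rho$ fixes the location components of the tuples $\mathit{in}=(E,\vec\alpha,\vec\xi)$ and $\mathit{out}=(Y,\vec\gamma,\vec\xi)$. A nonempty heap satisfies a predicate atom iff its cells form a list that stores a run and meets the following *location conditions*. Every cell matches $\rho$, the $\mathit{out}$ of each cell is the $\mathit{in}$ of the next, and the first $\mathit{in}$ and last $\mathit{out}$ agree with the arguments.

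Take a model of $\phi$ with a list for each atom. Cut the lists before every cell whose address is the value of a variable of the entailment. There are at most as many resulting *pieces* as variables. A list witnessing an atom of $\psi_j$ starts at such an address, follows the same field, and stops before such an address. It is therefore a concatenation of pieces. Since the skeleton is common, its location conditions depend only on the assignment and on the first and last cells of the pieces.

In a piece with at least four cells, we can insert or delete cells between the second cell and the last but one. New cells get fresh addresses. Among the remaining old cells, this changes only the $\vec X$-fields of the second and the $\vec\alpha$-fields of the last but one. The $\mathit{in}$ of the former and the $\mathit{out}$ of the latter are unaffected.

A *shape* is a model of the pointer part of $\phi$, together with its lists, in which all pieces have at most four cells. A piece with four cells stands for every length of at least four. Up to renaming there are finitely many shapes, each of polynomial size. If the pure part of $\psi_j$ holds in a shape, a *cover* for $\psi_j$ is a distribution of the pieces among its spatial atoms that satisfies their pointer parts.

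For each shape we write a table formula. It has a length variable for each piece, constrained as the shape prescribes, and a table variable for each nonempty predicate atom of $\phi$. It asserts the data part of $\phi$, which consists of:

- the formula $\Delta$, and (R1)–(R3) for the tables;
- equality of the source and destination data of the empty atoms;
- the field values of the points-to atoms.

For every cover of every $\psi_j$, it also asserts that the data formula of $\psi_j$ is false or that some atom fails on its data. For an empty atom or a points-to atom, failure is a $\mathcal{PS}$ formula. For a nonempty predicate atom we use $\mathsf{Fail}_P$. There $d(t)$ is read off by a case distinction on the piece containing position $t$, and $d[1,n]$ is a union of ranges of pieces. All ranges concern tame columns, by (A1).

The entailment has a counterexample iff one of these table formulae is satisfiable. The construction is primitive recursive, so Proposition 2 completes the proof. ∎

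## 5 Complementing the transitive closure

Condition (R1) is not a difference constraint on the entries. It becomes one when the roles of rows and values are exchanged, and the other constraints keep their form.

**Lemma 2.** *Let all columns of $D$ be ascending. Given $n\ge1$, nonempty sets $R_x$ and a fixed number of bounds, a* sorted filling *is a family of non-decreasing sequences $x(1),\dots,x(n)$ with ranges $R_x$ that meets the bounds. Suppose every sorted filling satisfies each constraint of $D$ at its least applicable $t$. Under this supposition, a counting formula in the given data expresses that no sorted filling is a table of $D$.*

*Proof.* Put $N_x(v)=|\{t:x(t)<v\}|$, so that $x(t)\ge v$ iff $N_x(v)<t$. Non-decreasing sequences of length $n$ with range $R_x$ correspond exactly to functions $N_x:\mathbb Z\to\mathbb Z$ with
$$\begin{gathered}N_x(\min R_x)=0,\qquad N_x(\max R_x+1)=n,\\ N_x(v+1)\ge N_x(v)+1\ \ (v\in R_x),\qquad N_x(v+1)=N_x(v)\ \ (v\notin R_x).\end{gathered}$$
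The bounds $x(t)\ge v$ and $x(t)\le v$ become $N_x(v)\le t-1$ and $N_x(v+1)\ge t$. We claim that, for a sorted filling, the constraint $x(t)+c\le y(t+\delta)$ is equivalent to
$$N_y(v+c)\le N_x(v)+\delta\qquad\text{for all } v \text{ with }\min R_x<v\le\max R_x.\tag{1}$$

Assume the constraint and put $t=N_x(v)+1\in[2,n]$. If $t+\delta\le n$, then $y(t+\delta)\ge v+c$, which gives (1). Otherwise the right side of (1) is at least $n$.

Conversely, assume (1) and let $t$ be applicable. If $x(t)>\min R_x$, take $v=x(t)$. Then $N_y(v+c)<t+\delta$, as required. If $x(t)=\min R_x$, let $t_0\le t$ be the least applicable row. Then $x(t)+c=x(t_0)+c\le y(t_0+\delta)\le y(t+\delta)$. This proves the claim.

We now have difference constraints on the unknowns $N_x(v)$. Form their weighted constraint graph, with an extra node for the constant $0$. Outside a finite interval they only say that each $N_x$ is constant. They are therefore unsolvable iff the graph has a negative cycle. Equivalently, there is a finite set of edges of negative total weight in which every node has equal in-degree and out-degree. Indeed, a simple cycle is such a balanced set, and every balanced set splits into cycles.

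A fixed number of edges touch the extra node, and their weights are linear in the given data. The other edges fall into finitely many types $\theta$. An edge of type $\theta$ goes from $(x_\theta,v)$ to $(y_\theta,v+c_\theta)$ and has a fixed weight $w_\theta$. It is present under a WMSO condition on $v$.

Guess the selected edges at the extra node and, for each type, the set $X_\theta$ of selected positions $v$. Degrees are bounded, so balance is a WMSO condition. The total weight is $\sum_\theta w_\theta|X_\theta|$ plus a linear term. ∎

*Proof of Proposition 1.*

**Step 1: visible columns.** The list and the arguments determine the only possible value of each visible entry, and a formula can read this value for any given row. Consider the conditions of Lemma 1 that mention only visible columns.

A violated constraint is witnessed by two entries. For a monotone column, so is a violation of (R1): either an entry lies outside the support, or an element of the support is skipped. Condition (R2) is a WMSO condition on rows $1$ and $n$. Condition (R3) concerns the range of a stored column, by (A2). All these violations are disjuncts of $\mathsf{Fail}_P$, and from now on we assume that none occurs.

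Each remaining condition involves hidden entries of just one block. It therefore suffices to express that a given block cannot be filled in. A constraint between a visible and a hidden column amounts to one bound for each applicable row.

**Step 2: two bounds suffice.** Let $\mathcal L$ be the set of fillings of the block that satisfy all its conditions except these bounds. We check that $\mathcal L$ is closed under entrywise minimum and maximum. Both operations preserve any condition on a single entry. They also preserve any inequality $e\le f(e')$ between entries, with $f$ non-decreasing.

Difference constraints have this form. For an ascending column with support $A$, (R1) says $x(t)\in A$ and $x(t+1)\le\mathrm{next}_A(x(t))$, where $\mathrm{next}_A(v)$ is the least element of $A$ above $v$, or $+\infty$. Descending columns are symmetric.

It remains to consider $A\cap[l(n),u(n)]=B\cup T(n)$ when both $l$ and $u$ are hidden, so that $l(n)\le u(n)$ lie in $A$. If $B\ne\emptyset$, the equation splits into a condition on $l(n)$ and one on $u(n)$. If $B=\emptyset$, it is false, or says $l(n)=u(n)$, or says $u(n)\le\mathrm{next}_A(l(n))$. This proves closure.

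Suppose that for each lower bound $i$ and upper bound $j$, some $\tau_{ij}\in\mathcal L$ meets both. (Add a vacuous bound of each kind.) Then $\max_i\min_j\tau_{ij}$ lies in $\mathcal L$ and meets all bounds. So if the block cannot be filled in, two bounds are already responsible. The formula guesses them, and we discard the others.

**Step 3: blocks of integer variables.** For such a block, the existence of a member of $\mathcal L$ meeting the two bounds is Presburger-definable by Fact 1. We negate it.

**Step 4: blocks of extrema.** By (A2), all other blocks consist of extrema. Reversing the rows exchanges shrinking and growing parameters. By (A3) we may thus assume that all floating parameters of the block are shrinking. Let $\mathcal F$ be the set of their columns. Apart from their own monotonicity, these columns occur only in constraints with $\delta=0$.

The *frame* consists of row $1$ of the block and, for the columns outside $\mathcal F$, of rows $2$, $n-1$ and $n$, as far as they exist. In a run, each frame entry is at most two steps away, within its support, from one of the following values of its parameter:

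- an extremum of the source or destination value;
- a stored extremum in row $1$ or $n$.

To see this, consider a shrinking parameter. The claim is clear for rows $1$ and $2$. For rows $n-1$ and $n$ it follows from (R2) if $B\ne\emptyset$. If $B=\emptyset$, then $l(n)$ and $u(n)$ are equal or neighbours in $A$. Since the parameter is not floating, one of $l,u$ is constant or stored. Growing parameters are symmetric.

Hence the frame of every run occurs in a finite list that depends only on $P$. Each member of this list is a WMSO-definable partial function of the arguments and the visible rows $1$ and $n$. For each listed frame, we shall express that no member of $\mathcal L$ with this frame meets the two bounds. The conjunction of these statements is false if a run exists. It is true for suitable bounds if the block cannot be filled in.

Fix a listed frame. We are done if it is undefined, or if it violates an instance of a constraint, or a part of (R2), whose hidden entries all lie in the frame. Otherwise we must account for the last entries of the columns in $\mathcal F$, which have unboundedly many possible values.

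Let $\Lambda$ be the set of vectors $\vec w=(w_x)_{x\in\mathcal F}$ such that:

- each $w_x$ lies in the support of $x$;
- row $n$ of the frame, completed by $\vec w$, satisfies (R2) and the block's constraints with $\delta=0$;
- $w_x\ge v$ if $x$ is ascending and $x(t)\ge v$ is a chosen bound, and $w_x\le v$ if $x$ is descending and $x(t)\le v$ is a chosen bound.

This set is finite, WMSO-definable, and closed under minimum and maximum.

Count constant columns as ascending. Let $I$ be the set of those $\vec w\in\Lambda$ for which the ascending columns can be filled in, subject to the frame, $\vec w$, (R1), the chosen bounds and the constraints among these columns. Define $J$ in the same way for the descending columns. By Remark 1, the frame and $\Lambda$ already enforce all constraints between the two groups. So we must express $I\cap J=\emptyset$.

**Claim.** *$I\cap J=\emptyset$ iff $\Lambda$ is covered by a set $\{\vec w\ge\vec w^1\}$ with $\vec w^1\in\Lambda\setminus I$ and a set $\{\vec w\le\vec w^2\}$ with $\vec w^2\in\Lambda\setminus J$, where either set may be omitted.*

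The set $I$ is closed under maximum, as in Step 2. It is also downward closed in $\Lambda$. Indeed, take a filling for a vector above $\vec w\in\Lambda$, and replace $x(t)$ by $\min(x(t),w_x)$ for every ascending $x\in\mathcal F$. This takes the minimum of each row with the new last row, so constraints with $\delta=0$ are preserved. Monotonicity, the frame and (R1) are preserved because $w_x$ lies in the support. The bounds are preserved by the definition of $\Lambda$. Dually, $J$ is upward closed and closed under minimum. This proves the "if" direction.

For the converse, the case $\Lambda=\emptyset$ is trivial. If $I=\emptyset$, take $\vec w^1=\min\Lambda$. If $J=\emptyset$, take $\vec w^2=\max\Lambda$. Otherwise let $\vec p=\max I$ and $\vec q=\min J$. As $\vec q\notin I$, we have $p_x<q_x$ for some $x$. Let $\vec w^1$ be the least vector of $\Lambda$ with $w_x\ge q_x$, and $\vec w^2$ the greatest with $w_x<q_x$. These vectors have the required properties, which proves the claim.

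The formula guesses $\vec w^1$ and $\vec w^2$. The covering condition is WMSO. To express $\vec w^1\notin I$, apply Lemma 2, writing each prescribed entry as two bounds. The ranges $R_x$ are given by (R1), and if one of them is empty there is nothing more to check. The supposition of the lemma holds. Monotonicity is automatic for sorted fillings, and the first instance of every other constraint has been checked in the frame. The condition $\vec w^2\notin J$ is expressed in the same way after reversing the rows, using the checks in the frame and in $\Lambda$. ∎

## 6 Satisfiability of table formulae

We prove Proposition 2 in three steps.

- **Step I.** Make every column piecewise monotone along residue classes.
- **Step II.** Reduce to tables whose columns all ascend.
- **Step III.** Generate these tables by a vector addition system with states (VASS).

To *name* a row is to introduce variables for its position and its entries. Name the first and last rows of each table and all rows mentioned in atoms, and guess their order. The table splits into segments between consecutive named rows. Only the length of a segment, its end rows and the ranges of its tame columns matter.

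### Step I

**Lemma 3.** *From $D$ one can compute $p$ and $K$ with the following property. Every table of $D$ can be replaced by one with the same length, end rows and ranges of tame columns, in which each residue class of rows modulo $p$ splits, for each column, into at most $K$ intervals on which that column is monotone.*

*Proof.* Sort the inner entries of each sortable column in the direction of the columns it is compared with. A pointwise inequality between two sequences survives sorting both, and those other columns are already sorted. So the constraints still hold. We shall not change the monotone columns, and can now put the sortable ones aside.

Add a constant column that bounds all entries from above, together with the corresponding constraints. Call the resulting table $\tau$, and let it have $k$ columns and $n$ rows. For each instance of a constraint, draw an edge of weight $c$ from the entry $x(t)$ to the entry $y(t+\delta)$. Let $\omega(e,e')$ be the greatest weight of a path from $e$ to $e'$, or $-\infty$ if there is none. It equals the infimum of $\tau'(e')-\tau'(e)$ over all tables $\tau'$ with $n$ rows.

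By Fact 1, $\omega(x(t),y(s))$ is a Presburger-definable partial function of $n,t,s$. Such a function is affine on each of finitely many Presburger sets. Quantifier elimination thus yields $p$ and $K_0$ with the following property. For fixed $n,s,x,y$, each residue class of $t$ modulo $p$ splits into at most $K_0$ intervals on which the function is affine or identically $-\infty$.

The *anchors* are the entries of monotone columns and the entries in rows $1$ and $n$. Put
$$g(e)=\min_{a\text{ an anchor}}\big(\tau(a)-\omega(e,a)\big).$$
This is finite and agrees with $\tau$ on anchors. It satisfies $g(e)\le g(e')-\omega(e,e')$, so it is a table.

The *border* consists of the first $p$ and the last $p$ rows. For a column $z$, put
$$b(t)=\min_{e\text{ in the border}}\big(g(e)-\omega(z(t),e)\big)\ \ge\ g(z(t)).$$
Each residue class splits into at most $2pkK_0$ intervals on which $b$ is concave or identically $+\infty$. We show that on each such interval, $g(z(t))$ is first non-decreasing and then non-increasing. This will prove the lemma.

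Otherwise the interval contains $t_1<t_2<t_3$ with $g(z(t_2))<\min(g(z(t_1)),g(z(t_3)))$. Take a path from $z(t_2)$ to an anchor that attains $g(z(t_2))$. As long as it avoids the border, it ends in a monotone column and can be translated by $p$ rows. Translate it repeatedly, backwards if that column ascends and forwards otherwise. The value at its end does not increase. A translate starting at $z(t)$ therefore shows $g(z(t))\le g(z(t_2))$.

So the start never reaches $t_1$ or $t_3$. Hence some translate, possibly the path itself, meets the border and starts at a row $t$ with $t_1<t<t_3$. Splitting it at a border entry gives
$$b(t)\le g(z(t_2))<\min(b(t_1),b(t_3)).$$
This contradicts the choice of the interval. ∎

### Step II

By Lemma 3, a segment may be cut into a bounded number of stretches in which every column is monotone along every residue class. In each stretch, merge every $p$ consecutive rows into one wide row, and name the fewer than $p$ rows left over. This gives a system with $p$ times as many columns. We add to it a guessed direction for each column.

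Name the first two and last two wide rows, or all of them if there are fewer than four. Constraints between named rows, including those across cuts, are quantifier-free. By Remark 1, they imply all constraints between columns of opposite guessed directions.

The wide rows from the second to the last but one now form two independent tables, one ascending and one descending. Their end rows are the extrema of their ranges. Reverse the descending table. The ranges of the original tame columns are unions of the new ranges and of named entries.

We obtain an equisatisfiable disjunction. Each disjunct is a conjunction of a counting formula and of statements of this form: *a system $D$ with only ascending columns has a table with $n$ rows and ranges $R_x$.*

### Step III

Fix such a system $D$, with $k$ columns and constants of absolute value at most $C$. Draw an edge $x\to y$ for each constraint. Number the strongly connected components of this graph in topological order, and let $h(x)$ be the number of the component of $x$.

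*A schedule.* Given a table, put $y(t)=+\infty$ for $t>n$. By monotonicity, each constraint implies $x(t)-C\le y(t+1)$. Hence $x(t)-kC\le y(t+k)$ whenever $h(x)=h(y)$. Define
$$\sigma_0(x,t)=\min\Big(x(t),\ \min_{h(y)=h(x)}y(t+k)\Big),\qquad \sigma(x,t)=\sigma_0(x,t)+h(x)\big((k+1)C+1\big).$$
Then $x(t)-kC\le\sigma_0(x,t)\le x(t)$. List the entries in lexicographic order of $(\sigma,t)$. This list has three properties.

1. Each column appears in row order, and $|\sigma(x,t)-x(t)|\le W$ for a constant $W$ depending only on $D$.
2. Within a component, $x(t)$ precedes $y(t+k)$. This is because $\sigma_0(x,t)\le\min_{h(z)=h(x)}z(t+k)\le\sigma_0(y,t+k)$.
3. If $x(t)+c\le y(t+\delta)$ joins different components, then $x(t)$ precedes $y(t+\delta)$. This is because $\sigma_0(y,t+\delta)\ge\sigma_0(x,t)-(k+1)C$.

*The machine.* The VASS moves a position $v$ upwards through an interval of integers. For each integer it guesses which set variables contain it, which integer variables equal it, and whether it is $0$. Its control keeps these guesses for the window $[v-W,v+W]$.

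At any position the machine may write further entries of columns, in row order, with values in the window. It announces the last entry of each column. When a value leaves the window, it checks that $x$ has taken this value iff the value belongs to $R_x$.

Within a component, the numbers of entries written in two columns must never differ by more than $k$. The control stores these differences and the last $k+2$ values of each column, relative to $v$. Values below $v-W-C$ are stored as $-\infty$. This suffices to check each instance of a constraint inside the component, exactly, when the later of its two entries is written.

For a constraint $x(t)+c\le y(t+\delta)$ between components, call the applicable entries $x(t)$ *producers* and the corresponding entries $y(t+\delta)$ *consumers*. The constraint has its own counters $q_j$ for $|j|\le W+C$. A token in $q_j$ certifies a producer with $x(t)+c\le v+j$. The counters are used as follows.

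- Writing a producer adds a token to $q_{x(t)+c-v}$.
- Writing a consumer with value $a$ removes a token from some $q_j$ with $v+j\le a$.
- When $v$ increases, tokens may be moved from $q_j$ to $q_{j-1}$. The indices $j$ are processed in increasing order, so that no token moves twice.

A computation thus matches the consumers with distinct producers satisfying the inequality. Both sequences are sorted and, when all columns have $n$ entries, equally long. So the $i$-th producer fits the $i$-th consumer, and the constraint holds. Conversely, by properties 1–3, every table can be generated by following its schedule and moving all tokens whenever possible.

All tables are generated along the same sweep. A finite automaton reading the guesses evaluates the WMSO subformulae [6]. Further counters record the cardinalities, the absolute values of the integer variables, and the number of entries in each column. The remaining conditions, including the numbers of rows, define a semilinear set of final configurations.

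Reachability of a semilinear set reduces to ordinary VASS reachability, which is decidable [21] in Ackermannian time [20]. All our constructions are primitive recursive. This proves Proposition 2. ∎

## 7 Undecidable extensions

All predicates in this section are singly linked and have no data fields. Terms used as arguments abbreviate variables defined in $\Delta$. We read disjoint sets $L_a\subseteq\mathbb N$ as a word, with the letter $a$ at the positions in $L_a$ and blanks elsewhere.

**Lemma 4.** *There is a basic predicate $G$ with the following property. Given deterministic finite automata that ignore trailing blanks, one can construct in polynomial time a formula over $G$ whose models yield exactly the words accepted by all of them.*

*Proof.* The constraint of $G$ is
$$S=S'\cup\{\min S\}\wedge\min S'=\min S+3\wedge U=U'\cup\{\min U\}\wedge\min U+2\le\min U'.$$
Consider an atom from $(S,U)$ to $(\{\max S\},\{\max U\})$, with fresh location variables. It says that $S$ is a progression with difference $3$, that $U$ is *sparse* (contains no two consecutive integers), and that $|S|=|U|$. Using a fresh variable for one parameter, we can state each of the first two properties alone. Sparseness of a possibly empty set is stated after adding a fresh element to it.

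Take progressions $C_0,C_1,C_2$ with $\min C_j=j$ and $\max C_j=\max C_0+j$. Their union is an interval $I$. For $X,Y\subseteq I$, no $v\in X$ has $v+1\in Y$ iff the three sets $(X\cap C_j)\cup(Y\cap C_{(j+1)\bmod3})$ are sparse.

Require $L_a\subseteq I\setminus\{\max I\}$. For each automaton, partition $I$ into sets $Q_q$ indexed by its states. Put $0$ in the set of the initial state and $\max I$ in that of an accepting state. For each transition from $q$ to $q'$ on a letter $a$, possibly the blank, state that no position $v\in Q_q$ carrying $a$ has $v+1\in I\setminus Q_{q'}$. ∎

Let $\mathit{Len}$ be the basic predicate with constraint
$$S=S'\cup\{\min S\}\wedge\min S<\min S'\wedge U=U'\cup\{\min U\}\wedge\min U<\min U'.$$

*Proof of Theorem 3(a).* Let $H$ have parameters $S,U,V,W$ and the conjunction of these constraints:
$$\begin{gathered}S=S'\cup\{\min S,\max S\},\qquad U'=U\cup\{\min U',\max U'\},\\ V=V'\cup\{\min V\},\qquad W=W'\cup\{\max W\},\\ \min S+2\le\max S,\qquad\min U'+2\le\max U',\\ \min S\le\min V\le\max U',\qquad\min U'\le\max W\le\max S.\end{gathered}$$

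A gap between neighbouring elements of a set is *narrow* if it equals $1$, and *wide* otherwise. Let $A=\{a_1<\dots<a_k\}$ and $B=\{b_1<\dots<b_k\}$, with $k\ge4$, $a_1=b_1$ and $a_k=b_k$. Suppose that the first and last gaps of both sets are narrow. Put $Z=\{a_1,a_k\}$.

**Claim.** *$H$ has a run with $n=k-2$ rows from $(A,\emptyset,Z,Z)$ to $(\emptyset,B,\emptyset,\emptyset)$ iff, for some $i$, the $i$-th gaps of $A$ and $B$ are both wide.*

In row $n$ we must have $S=\{a_i,a_{i+1}\}$, and in row $1$ we must have $U'=\{b_j,b_{j+1}\}$. Both gaps are wide, so $2\le i,j\le k-2$.

The column $\min V$ jumps from $a_1$ to $a_k$ between some rows $r$ and $r+1$. The constraints on it say exactly that $\min S=a_1$ up to row $r$, and $\max U'=b_k$ from row $r+1$ on. Now $\min S$ has to make $i-1$ moves and $\max U'$ has to make $k-j-1$ moves. So we need $k-j-1\le r\le n-i+1$. Such an $r$ exists iff $i\le j$.

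Symmetrically, $\max W$ jumps down after some row $r'$ with $j-1\le r'\le n-(k-i-1)$. Such an $r'$ exists iff $j\le i$. The two choices are independent, and the claim follows.

We reduce from Post's correspondence problem for non-erasing morphisms $f,g:\Gamma^*\to\{0,1\}^*$. Write $\mathsf n$ and $\mathsf w$ for narrow and wide gaps. Define morphisms by
$$\kappa(0)=\bar\kappa(1)=\mathsf{wn},\qquad\kappa(1)=\bar\kappa(0)=\mathsf{nw}.$$
Binary words $u,v$ of equal length differ iff $\kappa(u)$ and $\bar\kappa(v)$ have $\mathsf w$ at a common position.

For large $M$ and each $e\in\Gamma$, there are sets $A_e,B_e\subseteq[0,M]$ containing $0$ and $M$ whose gaps spell $\kappa(f(e))$ and $\bar\kappa(g(e))$. They are obtained by stretching one wide gap. For a nonempty word $e_1\cdots e_m$, put
$$A=\{0,\,mM+2\}\cup\bigcup_{i\le m}\big(1+(i-1)M+A_{e_i}\big),$$
and define $B$ likewise. These pairs form a regular language, which Lemma 4 describes by a formula $\chi$. Consider the entailment
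$$\begin{aligned}&\chi*\mathit{Len}(E,A\setminus\{0\},B\setminus\{0\};F,\{\max A\},\{\max B\})\\ &\qquad\models\ \chi*H(E,A,\emptyset,Z,Z;F,\emptyset,B,\emptyset,\emptyset).\end{aligned}$$

The $\mathit{Len}$ atom says that $|A|=|B|$ and that its list has $|A|-2$ cells. If the instance has no solution, the claim shows that this list satisfies the $H$ atom, so the entailment is valid. If there is a solution, take a corresponding model with disjoint acyclic lists and unallocated end points. The $H$ atom can then only describe the list from $E$ to $F$, on which it fails. ∎

*Proof of Theorem 3(b).* Consider the predicate with constraint
$$x'=x+1\wedge y'=y-1\wedge x\le z\le y\wedge S=S'\cup\{z\}.$$
An atom from $(1,2n,S)$ to $(n+1,n,\emptyset)$ says that $S=\{z_1,\dots,z_n\}$ with $z_t\in[t,2n+1-t]$. Assert this both for $S$ and for $[1,2n]\setminus S$.

The $2t$ outermost elements of $[1,2n]$ can be chosen only in the first $t$ rows. Each of the two sets therefore contains at most $t$ of them, and hence exactly $t$. So $S$ contains exactly one of $t$ and $2n+1-t$, for each $t\in[n]$. This condition is clearly also sufficient.

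Taking $S=X\cup([n+1,2n]\setminus Y)$ expresses the reflection $Y=2n+1-X$, for $X\subseteq[1,n]$ and $Y\subseteq[n+1,2n]$. Intervals are available from Lemma 4. Composing the reflections for $n$ and $n+d$, with $n$ large, expresses $X^*=X+2d$ for a set $X$ of positive integers and a variable $d\ge0$.

Now write a computation of a Turing machine as a word made of configurations of width $2d$, and add a copy of this word shifted by $2d$. A finite automaton reading both can check three things:

- the part before the copy starts is the initial configuration;
- each later symbol is the one determined by the three nearest symbols of the copy;
- a halting state occurs.

By Lemma 4 we obtain a formula that is satisfiable iff the machine halts. It entails $E\ne E\wedge\mathtt{emp}$ iff the machine does not halt. ∎

## 8 Conclusion

We have shown that quantifier-free entailment is PSPACE-complete for basic predicates with a common skeleton. It is decidable for admissible entailments in a logic with interacting sets, integer parameters and unsorted contents. The main step was to refute all unfoldings of a consequent at once, by negative cycles in a graph indexed by data values.

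Neither (A1) nor (A3) can be dropped. We have not determined how far (A2) can be relaxed. Predicates with different skeletons and existentially quantified consequents also remain to be studied.

## A Details of the complexity bounds

### A.1 The upper bound in Theorem 2

We search for a counterexample in nondeterministic polynomial space. Guess a shape. An atom of the consequent can be matched with only polynomially many sequences of pieces, since such a sequence is determined by its root and its length. Guess which of these matches fail on data, and which data formulae of the consequent are false. Verify in polynomial space that this refutes every cover. It remains to express these failures, and the antecedent, succinctly.

Parameters of a basic predicate share only the number $n$ of rows. Consider one that shrinks from $A$ to $B$, with columns $l$ and $u$; growing parameters are symmetric. Its primed columns are shifted copies of $l$ and $u$, completed by an extremum of $B$. By Remark 1, constraints between minima and maxima concern only rows $1$ and $n$.

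Apart from conditions on these two rows, each of $l,u$ is a monotone sequence that satisfies (R1) and whose absolute steps lie in a fixed interval $[a,b]$, where $a\ge0$ and $b$ may be infinite. Such a sequence of length $m$ with range $X$ exists iff
$$1\le|X|\le m,\qquad\text{all gaps of }X\text{ lie in }[a,b],\qquad\text{and }\big(|X|=m\text{ or }0\in[a,b]\big).\tag{2}$$

For the antecedent, name the polynomially many rows that are mentioned, guess their order, and impose (2) on each segment.

For the consequent, a column $l$ or $u$ is determined if it or its primed copy is stored. A violation in it is then witnessed by two entries. For the other columns there are two cases.

- *The parameter is not floating, or $B\ne\emptyset$.* As in Step 4 of Section 5, there is a constant number of possibilities for its rows $1$ and $n$. For each, we negate a condition on these rows or an instance of (2).
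- *The parameter is floating and $B=\emptyset$.* The steps are unrestricted. Let $L$ and $U$ consist of the first and the last $\min(n,|A|)$ elements of $A$, respectively. The columns can be filled in iff the constraints with $\delta=0$ hold for $(\min A,\max A)$ and for some pair in $L\times U$ whose members are equal or neighbours in $A$. We name $L$ and $U$ and negate this condition.

After guessing all disjunctions, we have polynomially many linear constraints on integer variables and cardinalities. We also have polynomially many conditions about set operations, extrema, intervals, neighbours and gaps. Each of the latter is recognised by a deterministic automaton whose states have polynomial length, using a binary counter for gaps.

The product automaton has $N=2^{\mathrm{poly}}$ states. Once signs are guessed, each numerical quantity counts transitions of a certain kind. An accepting run splits into a run of length $O(N^2)$ through the same states, and simple cycles that can be reinserted with arbitrary multiplicities. The cycles have at most $(N+1)^{\mathrm{poly}}$ distinct count vectors.

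If a system of $m$ linear equations in $r$ unknowns, with integer coefficients and constants of absolute value at most $c$, is solvable over $\mathbb N$, then it has a solution bounded by $r(mc)^{2m+1}$ [22]. Here $m$ is polynomial, while $r$ and $c$ are exponential. So if a suitable word exists, there is one of exponential length. It can be guessed letter by letter with binary counters. Savitch's theorem completes the proof. ∎

### A.2 The lower bounds

A formula is unsatisfiable iff it entails $E\ne E\wedge\mathtt{emp}$. Intersection nonemptiness of deterministic finite automata is PSPACE-hard [17], so Lemma 4 gives the lower bound in Theorem 2.

For Theorem 1, add the atom $\min S<\min U$ to $\mathit{Len}$. Let $w$ exceed all elements of $S$ and $U$. An atom from $(S\cup\{w\},U\cup\{w\})$ to $(\{w\},\{w\})$ then says that $|S|=|U|$ and that, for each $i$, the $i$-th element of $S$ is smaller than the $i$-th element of $U$.

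Take a Petri net with unit arc weights whose initial and target markings are single tokens. Reachability for such nets is Ackermann-hard [9, 19]. Introduce pairwise disjoint sets of firing times in $[1,w-2]$, one for each transition. For a place $p$, let $S_p$ and $U_p$ be the unions of the sets of the transitions that produce in $p$ and consume from $p$, respectively. Add $0$ to $S_p$ for the initial place, and $w-1$ to $U_p$ for the target place.

Assert the above atom for each pair $(S_p,U_p)$. It says that the $i$-th consumption from $p$ follows the $i$-th production, and that no token is left over. The formula is therefore satisfiable iff the target marking is reachable. ∎
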